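# Tight Redundancy Bounds for Masking Faults in Voting Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The masking distance of Castro, D'Argenio, Demasi and Putruele measures how many faults a given implementation can hide. We determine how much redundancy a given distance requires when the implementation is a voter with no reliable part. A voter is a deterministic acyclic circuit in which any node may fail. Its specification is a colorless task $T$, and a small fixed fraction of its outputs may be wrong. We prove that the least number of nodes and wires that masks $k$ faults is
$$\Theta\big(k\log(2+\min\{k,\rho(T)\})\big),$$
where $\rho(T)$ is the number of rounds needed to solve $T$ wait-free in asynchronous shared memory. Wires may carry symbols of any finite alphabet. The constants depend only on the permitted fraction, the number of input values and the dimension of the output complex. The upper bound holds for arbitrary faults, and the lower bound already for omissions. Thus every fixed task costs either $\Theta(k)$ or $\Theta(k\log k)$, also with Boolean gates. The cost is linear exactly for the wait-free solvable tasks, and no algorithm can tell which case holds. In particular, a voter whose outputs must agree costs $\Theta(k\log k)$.

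## 1 Introduction

Critical systems hide faults by replicating their components and voting on the results. The designer of such a system has two quantitative questions to answer: how many faults does a given design hide, and could a smaller design hide as many?

Castro, D'Argenio, Demasi and Putruele [4] addressed the first question. Their *masking distance* compares a nominal transition system with an implementation that may suffer faults. It equals $1/(k+2)$ when $k$ faults, but not $k+1$, are always masked. Their case studies show the distance falling as redundancy is added. The second question asks how fast it can fall, and so requires a bound over all designs.

The question is sharpest for the voter. The analysis of N-modular redundancy in [4] takes the voter to be perfect, and then $2k+1$ modules mask $k$ faults. A real voter can fail, so it must be replicated too. If all correct modules deliver the same value, the restoring organs of von Neumann [27] and Pippenger [28] do this with $O(k)$ gates. Correct modules may disagree, however, as when replicated sensors sample a changing signal. The outputs of the voter must then be kept consistent with one another. To our knowledge, the cost of doing so was unknown, and no superlinear lower bound was available once a fraction of the outputs may err.

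In this paper we determine this cost for every specification that relates the *set* of input values to the *set* of output values. Such specifications are called colorless tasks. They include exact agreement, approximate agreement and set agreement. We count the nodes and wires of a deterministic acyclic circuit, let faults strike anywhere, and allow a small fixed fraction of wrong outputs.

The answer comes from a different model of computation. Let $\rho(T)$ be the number of rounds in which asynchronous processes can solve the task $T$ wait-free, with $\rho(T)=\infty$ if they cannot. We prove that the cost per masked fault is the logarithm of $\rho(T)$, capped at the logarithm of $k$ (Theorem 2). This has four consequences.

- Every fixed task costs $\Theta(k)$ or $\Theta(k\log k)$. The linear case is exactly wait-free solvability, and is therefore undecidable.
- The best masking distance of an exact voter of size $s$ is $\Theta((\log s)/s)$. Hence large exact voters cannot survive the failure of a constant fraction of their nodes when their degrees are bounded.
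- Agreement to precision $1/M$ costs $\Theta(k\log\log M)$ for $4\le M\le 2^k$, when a wire carries a whole number. Repeated halving costs $\Theta(k\log M)$.
- Deterministic almost-everywhere Byzantine agreement among $n$ processes, with linearly many faults and a fixed communication pattern, needs $\Omega(n\log n)$ messages of any length.

The lower bound rests on a game played on the wiring of the circuit. If the circuit is small, an adversary can move between any two inputs through runs with few faults, changing few outputs at each step. Superimposing several such plays yields a wait-free protocol. The upper bound uses a recursive circuit in which each level adds $O(k)$ gates and doubles the number of digits on which the outputs agree.

Section 2 recalls the notions we need. Section 3 defines voting circuits and presents the game, the construction and the main theorem. Section 4 applies the theorem to several case studies. Section 5 discusses related work, and Section 6 concludes. The proofs are in the appendix.

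## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

**Masking distance.** Let $A$ and $A'$ be labelled transition systems, where $A'$ also has transitions labelled as faults. In the weak masking game of [4], a refuter and a verifier play the weak bisimulation game on $A$ and $A'$. The refuter may also play a fault of $A'$, and the verifier must then leave the state of $A$ unchanged. A play is worth $1/(1+f)$ if the verifier gets stuck after $f$ faults, and $0$ if she never does. The refuter maximizes this payoff. The value of the game is the weak masking distance $\delta^W_m(A,A')$.

**Complexes.** A *complex* $\mathcal K$ is a finite family of nonempty finite sets, called simplices, that is closed under nonempty subsets. Its realization $|\mathcal K|$ consists of the probability vectors on its vertices whose support is a simplex. The *barycentric subdivision* $\mathrm{Bary}\,\mathcal K$ has a vertex at the barycenter of each simplex of $\mathcal K$, and its simplices are the chains under inclusion. We identify $|\mathrm{Bary}^m\mathcal K|$ with $|\mathcal K|$, and write $\mathrm{Bary}^m\sigma$ for the part that subdivides a simplex $\sigma$. If simplices have at most $d$ vertices, each subdivision multiplies their maximum diameter, in any norm, by at most $1-1/d$.

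**Tasks.** A *(colorless) task* is a triple $T=\langle\mathcal I,\mathcal O,\Delta\rangle$. Here $\mathcal I$ and $\mathcal O$ are complexes, and $\Delta$ assigns a nonempty subcomplex of $\mathcal O$ to each $\sigma\in\mathcal I$, with $\Delta(\sigma)\subseteq\Delta(\sigma')$ whenever $\sigma\subseteq\sigma'$. Intuitively, if the input values lie in $\sigma$, the output values must form a simplex of $\Delta(\sigma)$. The task has *rank at most $d$* if $\mathcal I$ has at most $d$ vertices and every simplex of $\mathcal O$ has at most $d$ vertices. The number of vertices of $\mathcal O$ is not restricted.

The *round complexity* $\rho(T)$ is the least $m\ge0$ for which some map $\varphi$, from the vertices of $\mathrm{Bary}^m\mathcal I$ to those of $\mathcal O$, sends each simplex of $\mathrm{Bary}^m\sigma$ to a simplex of $\Delta(\sigma)$, for every $\sigma\in\mathcal I$. If there is no such $m$, then $\rho(T)=\infty$.

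For $d$ or more processes, $\rho(T)$ is the least number of layers of a colorless immediate-snapshot protocol for $T$. It is finite exactly when $T$ is wait-free solvable with read/write registers [21, Ch. 4]. Our proofs use only the combinatorial definition.

**Samplers.** We use a standard property of expander graphs.

**Lemma 1.** *For every $\delta>0$ there is a $D$ such that, for every $n$, there are multisets $\Gamma_1,\dots,\Gamma_n$ of $D$ elements of $[n]$ with two properties. Each element occurs $D$ times in total. For every $S\subseteq[n]$, all but at most $\delta n$ indices $j$ satisfy*
$$\Big|\,\frac{|\Gamma_j\cap S|}{D}-\frac{|S|}{n}\,\Big|\le\delta .$$

Indeed, take the neighbourhoods in a constant-degree regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\delta^{3/2}$ [25]. The squares of the displayed deviations then sum to at most $\delta^3n$.

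## 3 The Cost of Masking

We start by defining voters and relating them to the masking distance. We then introduce the tools for the two bounds.

### 3.1 Voting Circuits

**Definition 1.** A *circuit of width $n$* is a directed acyclic multigraph whose edges are called wires. It has $n$ input nodes, which have no incoming wires. All other nodes are gates, and $n$ gates without outgoing wires are the outputs. Wires carry symbols of a finite alphabet, one of which is called *blank*. Each gate has a function of the symbols on its incoming wires. The *size* is the number of nodes plus the number of wires.

The alphabet, the gate functions, the fan-in and the fan-out are unrestricted.

**Definition 2.** A *run* on input $x$, with a set $F$ of faulty nodes, gives a value to each node and a symbol to each wire so that:

1. input $j$ has value $x_j$;
2. every gate outside $F$ has the value prescribed by its function;
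3. every wire leaving a node outside $F$ carries the value of that node.

The run has $|F|$ faults. It is an *omission run* if every gate has its prescribed value and every wire carries either the value of its tail or the blank.

A faulty input models a faulty module. A faulty node may send different symbols on different wires. The blank can be read as a lost message, or as a wire stuck at 0.

**Definition 3.** Fix a task $T$ and a slack $\varepsilon>0$. A run is *acceptable for* $\sigma\in\mathcal I$ if some simplex of $\Delta(\sigma)$ contains the values of all but at most $\varepsilon n$ outputs. A circuit *masks $k$ faults* if, for every $\sigma\in\mathcal I$ and $x\in\sigma^n$, every run on $x$ with at most $k$ faults is acceptable for $\sigma$. It *masks $k$ omissions* if this holds for omission runs. We write $R_\varepsilon(T,k)$ for the least size of a circuit of width at least $k$ that masks $k$ faults.

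The condition on the width only excludes circuits all of whose outputs can fail. The slack is von Neumann's convention that a bundle of wires is correct when most of its wires are. Some slack is needed for sparse circuits, because an output with at most $k$ predecessors is controlled by the adversary even when it is not faulty.

As a running example, take *binary consensus*. Here $\mathcal I$ consists of $\{0\}$, $\{1\}$ and $\{0,1\}$, the complex $\mathcal O$ consists of $\{0\}$ and $\{1\}$, and $\Delta(\sigma)=\{\{b\}:b\in\sigma\}$. A perfect majority, plurality or median voter that distributes its result solves this task. Every subdivision of $\mathcal I$ is connected, while its two ends must be sent to different components of $\mathcal O$. Thus $\rho=\infty$.

Definition 3 is an instance of the masking distance. Let $A$ be the nominal system that performs $\mathit{vote}$, then $\mathit{ok}$, and then idles forever. Given a circuit $C$, define the implementation $A_C$ as follows.

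- A $\mathit{vote}$ transition chooses any $\sigma\in\mathcal I$ and $x\in\sigma^n$.
- The nodes are then evaluated in a fixed topological order. A correct evaluation is a silent transition, and a faulty one is a fault transition.
- At the end, $A_C$ performs $\mathit{ok}$ if the run is acceptable for $\sigma$, and $\mathit{error}$ otherwise. It then idles forever.

**Theorem 1.** *$C$ masks $k$ faults if and only if $\delta^W_m(A,A_C)\le 1/(k+2)$.*

So $R_\varepsilon(T,k)$ is the redundancy needed to reach masking distance $1/(k+2)$.

### 3.2 The Silencing Game

If every wire leaving a part of a circuit is blank, the values inside that part can change without affecting the rest. Blanking a wire is itself a change for the receiver, however, so the receiver must be isolated first. The following one-player game measures how many faults this takes.

**Definition 4.** Order the nodes of a circuit topologically, and split them into consecutive *blocks* $Y_1,\dots,Y_B$ of at most $\beta$ nodes each. For $i<j$, the wires from $Y_i$ to $Y_j$, if there are any, form a *bundle*.

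- A *position* is a set of bundles. Its *cost* is the number of nodes that are tails of wires in these bundles.
- A block is *silent* in a position if every bundle leaving it belongs to the position.
- A *move* adds or removes one bundle that enters a silent block.

The *silencing number* $\kappa$ is the least number such that each block can be made silent by some play that starts from the empty position and visits only positions of cost at most $\kappa$.

Note that every move can be undone. Our first lemma says that a large silencing number requires many wires. Its proof adapts the pebbling recurrence of Hopcroft, Paul and Valiant [26].

**Lemma 2.** *The silencing number is finite. If $\kappa\ge\beta$, the circuit has at least $\frac{\kappa}{10}\log\frac{\kappa}{\beta}$ wires.*

The next lemma turns a voter with a small silencing number into a wait-free protocol. The number of rounds depends on the number of blocks, and not on the computation inside them.

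**Lemma 3.** *Let $T$ have rank at most $d$, and let a circuit of width $n$ mask $k$ omissions. Suppose that it is split into $B$ blocks of at most $\beta$ nodes, with*
$$d\kappa\le k\qquad\text{and}\qquad d\beta<\Big(\frac{1-\varepsilon}{d}-\varepsilon\Big)n .$$
*Then $\rho(T)\le 2dB^2$.*

For the running example, take $d=2$, $\varepsilon=1/4$, $\beta=1$ and $n>16$. Since $\rho=\infty$, Lemma 3 forces $\kappa>k/2$. For $k\ge2$, Lemma 2 then gives at least $\frac{k}{20}\log\frac k2$ wires.

### 3.3 Recursive Agreement

We now construct circuits $G(n,r)$ that bring numbers in $[0,1]$ close together. Fix $0<\alpha\le1/16$. Let $\delta=\alpha/7$, take $D$ from Lemma 1, and put $\gamma=\delta/(2D+1)$.

For a list $x$ of $m$ numbers, let $x[\theta]$ be its $\lceil\theta m\rceil$-th smallest entry. For $x\in[0,1]^n$, let $\mathrm{lo}_j$, $\mathrm{mid}_j$ and $\mathrm{hi}_j$ be these entries of the sample $(x_i)_{i\in\Gamma_j}$, for $\theta=\frac14$, $\frac12$ and $\frac34$ respectively.

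**Definition 5.** Let $n$ be a power of two and $r\ge0$ an integer. The circuit $G(n,r)$ of width $n$ is given by the first case that applies.

1. If $\gamma n\le1$, each output is the median $x[\frac12]$ of all the inputs.
2. If $r=0$, output $j$ is $(\mathrm{lo}_j+\mathrm{hi}_j)/2$.
3. Otherwise the circuit has two consecutive *phases* and a final layer. A phase transforms the current vector $x$ into a vector $x'$. First, $n/2$ gates compute $\mathrm{mid}_1,\dots,\mathrm{mid}_{n/2}$ and serve as the inputs of a fresh copy of $G(n/2,r-1)$. Let $z$ be the output of this copy. Then $n$ gates compute
$$x'_j=\mathrm{median}\big(\mathrm{lo}_j,\ z_{\lceil j/2\rceil},\ \mathrm{hi}_j\big).$$
The final layer outputs $\mathrm{mid}_1,\dots,\mathrm{mid}_n$ of the vector produced by the second phase.

Intuitively, the smaller copy makes a proposal, and each gate accepts it only within the interquartile range of its own sample. A good proposal is accepted almost everywhere. A bad one cannot undo the progress already made.

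**Lemma 4.** *$G(n,r)$ has size $O(n(r+1))$ and bounded fan-in and fan-out, with constants depending only on $\alpha$. Consider a run with $f<\gamma n$ faults in which all but at most $n/8$ inputs lie in a closed interval $J$. Then all but at most $\alpha n$ outputs lie in a closed interval $J'\subseteq J$ whose length satisfies*
$$|J'|\le 2^{-e}\,|J|,\qquad e=2^r\Big(1-\frac{f}{\gamma n}\Big).$$
*If $\gamma n\le2^r$, then $J'$ can be taken to be a single point.*

We apply these circuits only to inputs in $\{0,1\}$, and a finite alphabet then suffices. A gate at depth $h$ produces multiples of $2^{-h}$, and its successors read any other symbol as 0. The depth is $O(2^r)$, so the alphabet depends only on $r$. If $\gamma n\le2^r$, case 2 never occurs and the alphabet $\{0,1\}$ suffices.

### 3.4 Quantitative Redundancy

The two bounds meet, uniformly over all tasks of bounded rank.

**Theorem 2.** *Let $d\ge2$ and $0<\varepsilon<1/(d+1)$. There are constants $c_1,c_2>0$, depending only on $d$ and $\varepsilon$, such that every task $T$ of rank at most $d$ and every integer $k\ge1$ satisfy*
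$$c_1\,k\log\big(2+\min\{k,\rho(T)\}\big)\ \le\ R_\varepsilon(T,k)\ \le\ c_2\,k\log\big(2+\min\{k,\rho(T)\}\big).$$
*The lower bound holds for every circuit of width at least $k$ that masks $k$ omissions. The upper bound is attained with fan-in and fan-out at most $c_2$.*

In particular, arbitrary faults are only a constant factor more expensive than omissions. For a fixed task we obtain a gap.

**Corollary 1.** *Fix $T$ and $\varepsilon$ as in Theorem 2. As $k\to\infty$, the cost $R_\varepsilon(T,k)$ is $\Theta(k)$ if $\rho(T)<\infty$, and $\Theta(k\log k)$ otherwise. The same holds for circuits of two-input Boolean gates, with input and output values written in binary.*

## 4 Case Studies

Table 1 lists the cost of several kinds of voter. In each row, $\varepsilon$ is a fixed slack allowed by Theorem 2.

**Table 1.** Least size of a voter at masking distance at most $1/(k+2)$.

| Task | $\rho$ | Size |
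|---|---|---|
| Restoring a memory cell | $0$ | $\Theta(k)$ |
| Agreement to precision $1/M$, $4\le M\le2^k$ | $\lceil\log M\rceil$ | $\Theta(k\log\log M)$ |
| Binary consensus | $\infty$ | $\Theta(k\log k)$ |
| At most $d-1$ of $d$ values, $d$ fixed | $\infty$ | $\Theta(k\log k)$ |

**Memory cell.** The correct bits of a redundant cell all hold the same value. So $\mathcal I=\mathcal O=\{\{0\},\{1\}\}$ and $\Delta(\{b\})=\{\{b\}\}$. We recover the linear cost of the classical restoring organ.

**N-modular redundancy.** If correct modules may disagree and the voter must settle on one bit, the task is binary consensus. By Theorems 1 and 2, the least masking distance among voters of size at most $s$ is $\Theta((\log s)/s)$. With a perfect voter, size $s$ gives distance $O(1/s)$. Dropping that assumption therefore costs a logarithmic factor.

One might instead start from $d$ possible values and ask only that the outputs use at most $d-1$ values, all occurring in the input. Sperner's lemma gives $\rho=\infty$ for this task, so the order of the cost is the same.

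**Inexact voting.** Let $\mathcal I$ be the edge $\{0,1\}$ with its vertices, and let $\mathcal O$ be the path $0,\frac1M,\dots,1$. A unanimous input must be reproduced, and any simplex of the path is allowed otherwise. Since $\mathrm{Bary}^m\mathcal I$ is a path with $2^m$ edges, $\rho=\lceil\log M\rceil$. In this row of the table the alphabet grows with $M$.

**Byzantine generals.** A protocol with a fixed communication pattern unfolds into a circuit, which gives the following bound.

**Corollary 2.** *Consider a deterministic synchronous protocol for $n$ processes with binary inputs, in which it is fixed in advance who sends to whom in each round. Suppose that, in every execution with at most $k$ Byzantine processes, at least $3n/4$ correct processes decide the same bit, and this bit is the input of some process. If the pattern has $m$ messages, then $n+m=\Omega(k\log k)$, whatever their length.*

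**General specifications.** The masking distance of a given finite design is computable [4]. The growth of the redundancy that a specification requires is not.

**Corollary 3.** *Fix $0<\varepsilon<1/4$. It is undecidable whether a given task $T$ of rank at most 3 satisfies $R_\varepsilon(T,k)=O(k)$.*

## 5 Related Work

The masking distance was introduced in [4], and masking was later quantified for stochastic systems [5]. These works evaluate given designs. We use their measure to bound all voting circuits for a specification.

Computation with faulty gates goes back to von Neumann [27], and Pippenger [28] used expanders for restoration. Logarithmic lower bounds on redundancy are known for independent random noise [15]. They come from the need to read each sensitive input many times, which plays no role here. For adversarial faults, Gál and Szegedy [18] bound the faults in each layer. Anshu et al. [1] tolerate an almost linear number per step. Gay and Granha Jeronimo [20] tolerate a constant fraction per step in quantum circuits with noiseless classical control. These two recent schemes assume an input close to a codeword. Our lower bound concerns the case in which no such promise holds and the outputs must still be consistent.

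Dolev and Reischuk [10] proved a quadratic message bound for agreement among *all* correct processes. Their argument isolates one process, so it does not apply to almost-everywhere agreement [12, 30]. For crash faults, a linear number of messages suffices when the communication pattern may depend on the execution [19].

The closest lower-bound arguments are those for the number of synchronous rounds. Connecting executions by removing one message at a time is the classical chain argument [11, 14]. Chaudhuri et al. [7] superimposed several chains to fill a simplex, and Lemma 3 borrows this idea. Gafni [16] derived synchronous round bounds from asynchronous impossibility. These results bound depth. To bound size, we treat the choice of the chain as a pebble game. The silencing game is a variant of Bennett's reversible pebbling [2], for which an $O(s/\log s)$ bound on graphs of size $s$ and bounded degree follows from [6, 13]. Lemma 2 uses the recurrence of [26], in a form that allows blocks and unbounded degree.

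The topological description of wait-free computation is due to Herlihy and Shavit [23], among others; see [21]. Hoest and Shavit [24] related its complexity to subdivisions. The undecidability used in Corollary 3 is from [17, 22].

Our construction combines recursive committees [3, 8] with fault-tolerant averaging [9]. Accepting a proposal only near the median also appears in [29]. What we add is to stop the recursion early and to sum the progress of the committees, as in Lemma 4. This produces the factor $\log\rho(T)$.

## 6 Conclusions and Future Work

We have determined, up to constant factors, the size of a voting circuit that reaches a given masking distance for a colorless task of bounded rank. The cost per fault is logarithmic in the wait-free round complexity of the task, until it reaches $\log k$. For a fixed task, a designer saves the factor $\log k$ exactly by weakening the specification to a wait-free solvable one.

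Several questions remain. Our lower bound assumes fixed wiring, and we do not know whether Corollary 2 holds for adaptive communication. Our bound for inexact voting counts wires, so its bit cost for growing $M$ is not determined. We have also not determined how the constants depend on the rank.

## A Proofs of Properties

**Proof of Theorem 1.** Suppose that some run with $f\le k$ faults is not acceptable. The refuter plays this run in $A_C$ and then plays $\mathit{error}$, which $A$ cannot match. The payoff is $1/(1+f)>1/(k+2)$.

Conversely, suppose that $C$ masks $k$ faults. The verifier pairs the two initial states and the two idle states. She pairs every evaluation state of $A_C$ with the state of $A$ that follows $\mathit{vote}$. While at most $k$ faults have been played, the current partial run has a unique completion without further faults, and this completion is acceptable. So $\mathit{ok}$ is available after silent steps and $\mathit{error}$ is not, and she can match every move. She can therefore get stuck only after at least $k+1$ faults. ⋄

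**Proof of Lemma 2.** For an interval $L$ of consecutive blocks, consider the game that uses only the bundles with both ends in $L$. Let $\kappa(L)$ be its silencing number, and let $w(L)$ be the number of wires in these bundles. A single block has $\kappa=0$.

Split $L$ into a nonempty prefix $L_1$ and a nonempty suffix $L_2$, and let $\chi$ be the number of wires from $L_1$ to $L_2$. We claim that
$$\kappa(L)\le\kappa(L_1)+\kappa(L_2)+\beta,\tag{1}$$
$$\kappa(L)\le\chi+\max\{\kappa(L_1),\kappa(L_2)\}.\tag{2}$$

No bundle goes from $L_2$ to $L_1$, so every play on $L_2$ is legal on $L$. Hence any block of $L_2$ can be silenced at cost at most $\kappa(L_2)$. Moreover, from a position with no bundle inside $L_2$, we can add or remove any crossing bundle. We silence its target, make the move, and undo the silencing. The temporary extra cost is at most $\kappa(L_2)$.

It remains to silence a block of $L_1$. For (2), add all the crossing bundles one at a time, and then follow an optimal play on $L_1$. For (1), follow an optimal play on $L_1$ with the following change. Before each move, add the crossing bundles that leave the block required to be silent, and remove them after the move. At the end, add the crossing bundles that leave the block to be silenced. At any time the crossing bundles present leave a single block, so they cost at most $\beta$. This proves the claim.

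By (1), $\kappa(L)$ is finite. Every position costs at most $w(L)$, so $\kappa(L)\le w(L)$.

Put $K=1+\kappa(L)/\beta$, $W=w(L)/\beta$ and $X=\chi/\beta$, and define $K_i,W_i$ likewise for $L_i$. Then
$$K\le K_1+K_2,\quad K\le X+\max\{K_1,K_2\},\quad K\le W+1,\quad W=W_1+W_2+X.$$
We prove $W\ge\frac1{10}K\log K$ by induction on the number of blocks. This implies the lemma.

If $K\le32$, then $W\ge K-1\ge\frac1{10}K\log K$. The second inequality holds at $K=1$ and at $K=32$, and hence between them by convexity.

Let $K>32$ and $\lambda=\log K$. Choose the shortest prefix $L_1$ with $K_1\ge K_2$. It exists because a suffix of one block has $K_2=1$. It has more than one block, since otherwise $K\le2$. Moving its last block to the suffix gives values $K_1'<K_2'$. By (1), $K_1\le K_1'+1$ and $K_2'\le K_2+1$. Thus
$$K_2\le K_1<K_2+2,$$
and in particular $K_1\ge K_2>K/2-1\ge K/4$.

If $X\ge K/4$, the induction hypothesis gives
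$$W\ge\tfrac1{10}(K_1+K_2)(\lambda-2)+\tfrac K4\ge\tfrac1{10}K\lambda .$$
If $X<K/4$, then $K_1>3K/4$ and $K_2>3K/4-2\ge K/2$. Since $\lambda>5$,
$$W\ge\tfrac1{10}\cdot\tfrac{5K}4\,(\lambda-1)\ge\tfrac1{10}K\lambda .\qquad ⋄$$

**Proof of Lemma 3.** *A schedule.* Start with the empty position and a counter at 0. For $b=1,\dots,B$, do the following.

1. Follow a shortest play of cost at most $\kappa$ that silences $Y_b$.
2. Raise the counter from $b-1$ to $b$, leaving the position unchanged.
3. Undo the play.

This gives positions $E_t$ and counter values $s_t$ for $0\le t\le Z$, with $s_0=0$ and $s_Z=B$. A shortest play repeats no position, so
$$Z\le2B\cdot2^{B(B-1)/2}\le2^{B^2}.$$
Each step has an *active block*, which is silent both before and after the step. For a move it is the block entered by the bundle. For the step that raises the counter to $b$ it is $Y_b$.

*A grid of runs.* Let $v_1,\dots,v_h$ be the vertices of $\mathcal I$, where $h\le d$. For $\mathbf t=(t_1,\dots,t_h)\in\{0,\dots,Z\}^h$ with $t_h=Z$, define an omission run as follows.

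- The inputs in block $Y_b$ have value $v_i$, where $i$ is least with $s_{t_i}\ge b$.
- The wires in the bundles of $E_{t_1}\cup\dots\cup E_{t_h}$ carry the blank. Every other wire carries the value of its tail.

This run has at most $d\kappa\le k$ faults.

Change one coordinate $t_i$ by one, and let $Y$ be the active block of that step. The definitions of the two runs differ only in the inputs inside $Y$, or in a bundle entering $Y$. In both runs every wire from $Y$ to another block is blank. By induction along the topological order, every node outside $Y$ has the same value in both. So at most $\beta$ outputs change.

*Runs indexed by points.* For $p\in|\mathcal I|$, let $\mathrm{run}(p)$ be the run with
$$t_i=\big\lfloor Z\,(p(v_1)+\dots+p(v_i))\big\rfloor .$$
If $p(v_i)=0$, then $t_i=t_{i-1}$, where $t_0=0$, and no input has value $v_i$. Thus all inputs of $\mathrm{run}(p)$ lie in the support of $p$. The run is therefore acceptable for every $\sigma\in\mathcal I$ that contains this support.

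If $\|p-p'\|_1\le1/Z$, then $|t_i-t_i'|\le1$ for all $i$. The two runs then differ in at most $d\beta$ outputs.

*The decision map.* Let $m=2dB^2$. The simplices of $\mathrm{Bary}^m\mathcal I$ have $\ell_1$-diameter at most
$$2(1-1/d)^m\le2\exp(-2B^2)\le2^{-B^2}\le1/Z .$$
For a vertex $p$ of $\mathrm{Bary}^m\mathcal I$, let $\varphi(p)$ be a most frequent output value of $\mathrm{run}(p)$. This run is acceptable and simplices of $\mathcal O$ have at most $d$ vertices, so $\varphi(p)$ occurs at least $(1-\varepsilon)n/d$ times.

Take $\sigma\in\mathcal I$, a simplex of $\mathrm{Bary}^m\sigma$, and a vertex $p_0$ of this simplex. Some $\omega\in\Delta(\sigma)$ contains the values of all but at most $\varepsilon n$ outputs of $\mathrm{run}(p_0)$. For every vertex $p$ of the simplex, the value $\varphi(p)$ occurs among the outputs of $\mathrm{run}(p_0)$ at least
$$(1-\varepsilon)n/d-d\beta>\varepsilon n$$
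times. Hence $\varphi(p)\in\omega$. So $\varphi$ sends the simplex to a face of $\omega$, which lies in $\Delta(\sigma)$. This shows $\rho(T)\le m$. ⋄

**Proof of Lemma 4.** Cases 1 and 2 of Definition 5 have size $O(n)$. Case 3 adds $O(Dn)$ to two copies of half the width. The bounds on size and degree follow.

We prove the rest by induction on $r$. In case 1 we have $f=0$, and every output equals $x[\frac12]\in J$. For the other cases we need two observations.

*Spoiled gates.* The *own* gates of $G(n,r)$ are those described explicitly in case 2 or 3, including the gates that serve as inputs of the two copies. An own gate is *spoiled* if it is faulty or reads a faulty node. Each node is read by at most $2D$ own gates, so fewer than $(2D+1)\gamma n=\delta n$ own gates are spoiled.

*Regular samples.* For any $x\in[0,1]^n$, all but at most $6\delta n$ indices $j$ satisfy
$$x[\tfrac3{16}]\le\mathrm{lo}_j\le x[\tfrac5{16}],\quad x[\tfrac7{16}]\le\mathrm{mid}_j\le x[\tfrac9{16}],\quad x[\tfrac{11}{16}]\le\mathrm{hi}_j\le x[\tfrac{13}{16}].\tag{3}$$
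To see this, fix $\theta\in\{\frac14,\frac12,\frac34\}$. The entries smaller than $x[\theta-\frac1{16}]$ have density less than $\theta-\frac1{16}$. The entries at most $x[\theta+\frac1{16}]$ have density at least $\theta+\frac1{16}$. Apply Lemma 1 to these two sets, using $\delta\le\frac1{16}$. For all but $2\delta n$ samples, their densities in the sample are less than $\theta$ and at least $\theta$, respectively. This gives (3).

Call an own gate with index $j$ *good* if it is not spoiled and $j$ satisfies (3) for the vector it samples. Each layer of own gates has at most $7\delta n=\alpha n$ gates that are not good. Also, if all but $n/8$ entries of $x$ lie in an interval, then so do $x[\frac3{16}]$ and $x[\frac{13}{16}]$.

In case 2, let $J=[a,b]$ and $c=x[\frac12]$. A good gate has $a\le\mathrm{lo}_j\le c\le\mathrm{hi}_j\le b$. Its value therefore lies in $[\frac{a+c}2,\frac{c+b}2]$, a subinterval of $J$ of half the length. This suffices because $e\le1$. The last assertion of the lemma is vacuous here, since $\gamma n>1=2^r$.

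In case 3, let $f_1$ and $f_2$ be the numbers of faults in the two copies. The copies are disjoint, so $f_1+f_2\le f$. Put
$$e_i=2^{r-1}\Big(1-\frac{2f_i}{\gamma n}\Big).$$
Suppose that phase $i$ starts from a vector $x$ with all but $n/8$ entries in a closed interval $H$. We show that it ends with all but $n/8$ entries in a closed interval $H'\subseteq H$ of length at most $2^{-e_i}|H|$.

If $f_i\ge\gamma n/2$, then $e_i\le0$ and we take $H'=H$. Every good gate has $x'_j\in[\mathrm{lo}_j,\mathrm{hi}_j]\subseteq H$, whatever the copy returns.

If $f_i<\gamma n/2$, let $H_0=\big[x[\frac7{16}],x[\frac9{16}]\big]\subseteq H$. By (3), all but $\alpha n\le\frac18\cdot\frac n2$ inputs of the copy lie in $H_0$. By induction, all but $\alpha n/2$ of its outputs lie in some $H'\subseteq H_0$ of length at most $2^{-e_i}|H|$. A good gate has $H_0\subseteq[\mathrm{lo}_j,\mathrm{hi}_j]$, so it copies $z_{\lceil j/2\rceil}$ whenever that value lies in $H'$. Thus at most $2\alpha n\le n/8$ entries of $x'$ lie outside $H'$.

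After both phases, all but $n/8$ entries lie in some $J'\subseteq J$ of length at most $2^{-e_1-e_2}|J|\le2^{-e}|J|$. Every good gate of the final layer has its value in $J'$.

Finally, suppose that $\gamma n\le2^r$. Some copy has $f_i<\gamma n/2$, and $\gamma n/2\le2^{r-1}$. By induction its interval $H'$ is a point, and hence so is $J'$. ⋄

**Proof of Theorem 2.** Write $\rho=\rho(T)$ and $\mu=\min\{k,\rho\}$. All constants below depend only on $d$ and $\varepsilon$.

*Lower bound.* Let a circuit of width $n\ge k$ and size $s$ mask $k$ omissions. Since $s\ge k$, we may assume that $\mu$ exceeds a large constant. We may also assume that $s\le k\mu^{1/4}$, as otherwise the bound holds.

Take $\beta=\lceil k\mu^{-1/8}\rceil\le2k\mu^{-1/8}$. The nodes split into $B\le\mu^{3/8}+1$ blocks of at most $\beta$ nodes. Since $\varepsilon<1/(d+1)$, the number $(1-\varepsilon)/d-\varepsilon$ is positive. So for large $\mu$ we have
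$$d\beta<\Big(\frac{1-\varepsilon}d-\varepsilon\Big)n,\qquad 2dB^2<\mu\le\rho,\qquad \beta\le\frac kd .$$
Lemma 3 now forces $\kappa>k/d$. By Lemma 2,
$$s\ \ge\ \frac{k}{10d}\log\frac{\mu^{1/8}}{2d}\ =\ \Omega(k\log\mu).$$

*Upper bound.* Let $\alpha=\min\{1/16,\varepsilon/(2d)\}$, and take $\gamma$ as in Section 3.3. Take a second sampler from Lemma 1, with accuracy $1/(16d)$ and degree $D_0$. Choose a power of two $n=\Theta(k)$ with
$$k\le\gamma n/2,\qquad(D_0+1)k\le n/16,\qquad k\le\varepsilon n/2 .$$
The circuit has three stages, with a parameter $r$ chosen below.

1. For each vertex $v$ of $\mathcal I$ and each $j\in[n]$, a gate $u_j(v)$ reads sample $j$ of the inputs, using the second sampler. It returns 1 if $v$ fills more than a fraction $1/(2d)$ of the sample, and 0 otherwise.
2. For each $v$, the gates $u_1(v),\dots,u_n(v)$ are the inputs of a copy of $G(n,r)$, with outputs $a_1(v),\dots,a_n(v)$.
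3. Output $j$ reads the vector $a_j=(a_j(v))_v$ and applies a decision function.

The size is $O(k(r+1))$, and the degrees are bounded.

Consider a run on $x\in\sigma^n$ with at most $k$ faults, and let $v^*$ be a most frequent value of $x$. For each $v$, at most $n/16$ gates $u_j(v)$ are faulty or read a faulty input. If $v\notin\sigma$, all the others return 0. The value $v^*$ has density at least $1/d$, so by Lemma 1 all but $n/8$ gates $u_j(v^*)$ return 1.

Apply Lemma 4 to each copy. Use $J=\{0\}$ for $v\notin\sigma$, $J=\{1\}$ for $v^*$, and $J=[0,1]$ for the remaining vertices. Discard every index $j$ that is exceptional for some copy, and every $j$ whose output gate is faulty or reads a faulty node. This discards at most $d\alpha n+k\le\varepsilon n$ indices. The remaining indices $j,j'$ satisfy
$$a_j(v)=0\ \ (v\notin\sigma),\qquad a_j(v^*)=1,\qquad\|a_j-a_{j'}\|_\infty\le\eta:=2^{-2^{r-1}}.$$
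It remains to choose $r$ and the decision function so that their outputs form a simplex of $\Delta(\sigma)$. On vectors to which the rules below do not apply, the function is arbitrary.

*Case $\rho>k$.* Take $r=\log n=O(\log(2+k))$. Then $\gamma n\le2^r$, so all remaining $a_j$ are equal. Given $a_j$, take the first $v$ with $a_j(v)=1$ and return a fixed vertex of $\Delta(\{v\})$. All remaining outputs agree. Since $v\in\sigma$, their common value is a vertex of $\Delta(\sigma)$.

*Case $\rho\le k$.* Take the least $r\ge1$ with $\eta\le(2d)^{-\rho-2}$, so that $r=O(\log(2+\rho))$. Let $\varphi$ be a map witnessing the value of $\rho$. Given $a_j$, form $p_j=a_j/\sum_va_j(v)$. Let $y_j$ be a vertex of $\mathrm{Bary}^\rho\mathcal I$ at which $p_j$ has its largest barycentric coordinate, and return $\varphi(y_j)$.

For the remaining indices, $p_j$ is supported in $\sigma$. The denominators are at least 1, so
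$$\|p_j-p_{j'}\|_\infty\le(d+1)\eta\le2d\eta .$$
For a point $p$ of a complex, the coordinate of $p$ at the barycenter of a simplex $\omega$, after one subdivision, is
$$|\omega|\cdot\max\Big\{0,\ \min_{v\in\omega}p(v)-\max_{v\notin\omega}p(v)\Big\}.$$
Here $|\omega|$ is the number of vertices of $\omega$, and an empty maximum is 0. So one subdivision multiplies $\ell_\infty$-distances between coordinate vectors by at most $2d$. In $\mathrm{Bary}^\rho\mathcal I$, the coordinates of $p_j$ and $p_{j'}$ therefore differ by at most $(2d)^{\rho+1}\eta\le1/(2d)$.

Fix a remaining index $j'$. For every remaining $j$, the coordinate of $p_j$ at $y_j$ is at least $1/d$, so the coordinate of $p_{j'}$ at $y_j$ is positive. Thus all these $y_j$ lie in the support of $p_{j'}$ in the subdivision, which is a simplex of $\mathrm{Bary}^\rho\sigma$. Their images under $\varphi$ form a simplex of $\Delta(\sigma)$. ⋄

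**Proof of Corollary 1.** The first assertion is immediate from Theorem 2.

For fixed $T$, the circuits constructed above have degrees and an alphabet bounded independently of $k$, by the remark after Lemma 4. Replace each node by a Boolean circuit of constant size. Any faults inside one replacement amount to one fault of the original node. This gives the Boolean upper bounds.

Conversely, let a Boolean circuit mask $k$ faults, with each value written in at most $c$ bits. Add an input node in front of each group of input bits, and an output gate behind each group of output bits. An omission at an added input is simulated by at most $c$ faulty input bits. The enlarged circuit therefore masks $\lfloor k/c\rfloor$ omissions, and its size has grown by only a constant factor. Theorem 2 applies. ⋄

**Proof of Corollary 2.** Give each process an input node, an output gate, and one gate for each round in which it is due to receive a message. The value of such a gate is the state of the process after that round. It reads the previous node of the same process and the latest earlier node of each sender, from which it computes the messages. The output gate reads the last node of the process and returns its decision. A blank from a sender is treated as a missing message, and a blank from the process itself as a fixed state. The circuit has size $O(n+m)$.

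An omission run with at most $k$ faults describes an execution in which only the owners of faulty nodes deviate from the protocol. Hence the circuit masks $k$ omissions for binary consensus with $\varepsilon=1/4$. The hypothesis implies $k\le n$, so Theorem 2 applies with $d=2$. ⋄

**Proof of Corollary 3.** A loop agreement task has three input values and a finite output complex of dimension at most two. It therefore has rank at most 3. Such a task has $\rho<\infty$ exactly when its defining loop is contractible in the output complex, and this is undecidable [17, 22]; see also [21, Ch. 5]. By Corollary 1, $\rho(T)<\infty$ is equivalent to $R_\varepsilon(T,k)=O(k)$. ⋄
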